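\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Short Proofs of Bounds on the Size of Binary Codes with Large Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $A(n,d)$ for the largest number of binary words of length $n$ at pairwise Hamming distance at least $d$, and $\tau_k$ for the largest zero of the $k$th probabilists' Hermite polynomial. Pang, Mahdavifar and Pradhan proved that $A(n,d)=O(n^{r+1/2})$ when $n-2d<(\tau_{r+1}-s)\sqrt n$, for a fixed integer $r$ and fixed $s>0$. We give a short proof of this theorem, including its leading constant. We insert the absolute values of Hermite polynomials directly into Delsarte's double count, and one use of the triangle inequality then replaces the eigenvalue analysis. The resulting inequality holds at finite length, for all $0\le r\le n$ with $n-2d<\tau_{r+1}\sqrt{n-r+1}$. We also derive the two cyclic constructions of the same authors, at lengths $2^m-1$, from a single count of the roots of a polynomial.
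\end{abstract}

\section{Introduction}\label{sec:intro}
A binary code of length $n$ is a set $C$ of $n$-bit words. The Hamming distance $d_H(x,y)$ counts the positions where the words $x$ and $y$ differ. For real $d>0$, let $A(n,d)$ be the largest size of a code in which $d_H(x,y)\ge d$ whenever $x\neq y$. We put $j=n-2d$ and $\Vol(r,n)=\sum_{k=0}^r\binom nk$.

When $d$ is close to $n/2$, good lower bounds on $A(n,d)$ come from algebraic constructions \cite{MS}. Upper bounds come from Delsarte's linear program \cite{Del}, as developed by McEliece, Rodemich, Rumsey and Welch (MRRW) \cite{MRRW} and by Levenshtein \cite{Lev95,Lev98}. The MRRW bounds on the rate at a fixed relative distance were improved in 2026; see \cite{AG} and the account in \cite{Barg}. The codes considered here have vanishing rate, and the quantity of interest is the power of $n$ in their size.

\subsection{Motivation}\label{subsec:motivation}
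Let $\tau_k$ be the largest zero of the Hermite polynomial $h_k$ defined in \eqref{eq:hermite} below. The main upper bound of Pang, Mahdavifar and Pradhan \cite[Sec.~IV-C]{PMP} says that, for a fixed integer $r\ge1$, fixed $s>0$ and large $n$,
\begin{equation}\label{eq:target}
j<(\tau_{r+1}-s)\sqrt n\quad\Longrightarrow\quad
A(n,d)\le \frac{\sqrt n}{s+o(1)}\Vol(r,n)=O(n^{r+1/2}).
\end{equation}
Their proof has two stages. A Fourier argument adapted from \cite{NS09} bounds $A(n,d)$ in terms of the largest adjacency eigenvalue of a Hamming ball. A four-part analysis then estimates that eigenvalue by comparing two recurrences and showing that their largest roots have the same limit. Only the Hermite recurrence appears in \eqref{eq:target}, which suggests using it from the start.

\subsection{Related Works}\label{subsec:related}
The first MRRW bound has many proofs \cite{MRRW,FT,NS05,BN,NS09,Sam,LL}. As Linial and Loyfer explain \cite[Secs.~3 and~5]{LL}, the proofs before theirs in effect apply Delsarte's inequalities to a linear function times a square $F^2$. The function $F$ is a Perron eigenfunction or a Christoffel--Darboux kernel of Krawtchouk polynomials. Their own proof counts walks instead, but it loses a superpolynomial factor and so does not give \eqref{eq:target}.

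The shortest route to \eqref{eq:target} that we can assemble from the literature starts with the scheme of Navon and Samorodnitsky \cite{NS05}, as presented in \cite[Sec.~3]{LL}. It continues with the eigenvalue estimate of Bollob\'as, Lee and Letzter \cite[Lemma~14]{BLL}. Besides Delsarte's double count and the Cauchy--Schwarz inequality, it needs four steps:
\begin{enumerate}
\item obtain a nonnegative top eigenfunction of the ball from the Perron--Frobenius theorem;
\item reduce the eigenvalue problem by symmetry to a tridiagonal matrix;
\item rescale this matrix and show that its largest eigenvalue converges as $n\to\infty$;
\item identify the characteristic polynomial of the limit with $h_{r+1}$.
\end{enumerate}
One can work with Krawtchouk polynomials instead. That route uses the Christoffel--Darboux formula, the interlacing of zeros, and a comparison of Krawtchouk zeros with Hermite zeros; for such estimates see \cite{Lev95,Lev98,ADGP}.

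\subsection{Our Contribution}\label{subsec:contribution}
Our contribution is to the proofs, and we claim no new record for $A(n,d)$.
\begin{itemize}
\item We prove \eqref{eq:target} without any of the four steps above and without Krawtchouk polynomials. We keep the double count of \cite{Del,MRRW,NS05}, and reprove it in a few lines. The difference lies in $F$, which we write down explicitly and do not require to be an eigenfunction. The one property it needs follows from the triangle inequality applied to the definition of $h_k$.
\item The proof gives a bound at finite length whenever $0\le r\le n$ and $j<\tau_{r+1}\sqrt{n-r+1}$. The eigenvalue theorem of \cite[Sec.~IV-C]{PMP} is a by-product. A short additional computation divides the leading constant of \eqref{eq:target} by $r+1$.
\item We obtain both cyclic constructions of \cite[Sec.~III]{PMP}, over their full parameter ranges, from one statement about length $2^m-1$. The same statement gives codes $2^m$ times larger with the same distance guarantee.
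\end{itemize}

\subsection{Outline of the Paper}
Section~\ref{sec:prelim} sets up notation and proves Delsarte's inequality. Section~\ref{sec:lower} treats the constructions. Section~\ref{sec:upper} proves \eqref{eq:target} and can be read directly after Section~\ref{sec:prelim}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.}
The probabilists' Hermite polynomials are defined by $h_{-1}=0$, $h_0=1$ and
\begin{equation}\label{eq:hermite}
t\,h_k(t)=k\,h_{k-1}(t)+h_{k+1}(t),\qquad k\ge0.
\end{equation}
Their zeros are real \cite{Sze}, so $\tau_k$ is defined for $k\ge1$. In \cite{PMP}, $h_k$ and $\tau_k$ are called $\tilde h(k)$ and $t_h(k)$.

Except in Section~\ref{sec:lower}, words are elements of $\{\pm1\}^n$. We write $xy$ for the coordinatewise product and $\one$ for the all-ones word. For $S\subseteq\{1,\dots,n\}$, let $z_S=\prod_{i\in S}z_i$. A polynomial on $\{\pm1\}^n$ is a real linear combination of the $z_S$, and products are expanded by the rule $z_Sz_T=z_{S\triangle T}$. The polynomial $L(z)=z_1+\dots+z_n$ satisfies
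\[
L(xy)=n-2d_H(x,y).
\]
We write $P\succeq Q$ if every coefficient of $P-Q$ is nonnegative. Multiplying both sides by a polynomial $F\succeq0$ preserves this relation.

\begin{lemma}[Delsarte's inequality, \cite{Del}]\label{lem:delsarte}
If $P\succeq Q$ and $C\subseteq\{\pm1\}^n$, then $\sum_{x,y\in C}P(xy)\ge\sum_{x,y\in C}Q(xy)$.
\end{lemma}
\begin{proof}
For every $S$ we have $\sum_{x,y\in C}(xy)_S=\bigl(\sum_{x\in C}x_S\bigr)^2\ge0$.
\end{proof}

\section{Main Results - Lower Bounds}\label{sec:lower}
\subsection{Cyclic Codes from Well-Spaced Exponents}
We use exponents whose binary expansions have well-spaced ones. This choice is taken from \cite{PMP}, where its extension to any number of ones is also suggested. We describe codewords as values of polynomials, following Mattson and Solomon \cite{MaSo}, and count circular words, as Mann did for BCH codes \cite{Mann}. There is then no need to list cyclotomic cosets or to find their sizes.

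\begin{theorem}\label{thm:cyclic}
Let $m,\ell,w$ be positive integers with $w\ell\le m$, and let $\emptyset\ne W\subseteq\{1,\dots,w\}$. There is a binary linear cyclic code of length $n=2^m-1$ with
\[
\text{dimension }\ \sum_{v\in W}\frac mv\binom{m-v\ell+v-1}{v-1}
\quad\text{and minimum distance at least }\ 2^{m-1}\Bigl(1-\sum_{i=1}^{w-1}2^{-i\ell}\Bigr).
\]
\end{theorem}
\begin{proof}
Write each $e\in\{1,\dots,n\}$ as $m$ bits around a circle. The gaps of $e$ are the numbers of steps from each one to the next, so they sum to $m$. Let $E$ consist of those $e$ whose number of ones lies in $W$ and whose gaps are all at least $\ell$. An element with $v$ ones, one of them marked, is specified by the marked position and an ordered list of $v$ gaps. There are $m\binom{m-v\ell+v-1}{v-1}$ such choices, so $|E|$ is the claimed dimension. Every element of $E$ is at most $\Delta=\sum_{i=0}^{w-1}2^{m-1-i\ell}$.

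Rotating the bits by one place is a permutation $e\mapsto e'$ of $E$ with $e'\equiv 2e\pmod n$. Consider the polynomials
\[
P(X)=\sum_{e\in E}u_eX^e\in\FF_{2^m}[X]\qquad\text{with } u_{e'}=u_e^2\text{ for all }e\in E.
\]
On an orbit of length $b$, which divides $m$, the coefficients are determined by one free element of the subfield $\FF_{2^b}$. These polynomials therefore form an $\FF_2$-space of dimension $|E|$.

Let $\alpha$ generate $\FF_{2^m}^*$, and map $P$ to the word $(P(\alpha^i))_{0\le i<n}$. This word is binary because $P(\alpha^i)^2=P(\alpha^i)$. The image is cyclic because $P(\alpha X)$ lies in the same space. A nonzero $P$ has at most $\Delta$ roots, one of which is $0$, so its word has weight at least $2^m-\Delta>0$. This proves both injectivity and the distance bound.
\end{proof}

\subsection{The Cases $j=\Omega(\sqrt n)$ and $j=\Omega(n^{2/3})$}
\begin{corollary}[{\cite[Secs.~III-A and III-B]{PMP}}]\label{cor:cyclic}
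Binary cyclic codes of length $n=2^m-1$ exist with the following parameters.
\begin{enumerate}
\item For even $m\ge4$ and an integer $0\le c\le m/2-1$: dimension $(c+\frac12)m$ and
\[
d\ge 2^{m-1}-2^{m/2+c-1}\ge n/2-2^{c-1}\sqrt n.
\]
\item For $m$ divisible by $6$ and an integer $1\le c\le m/3-1$: dimension $m\bigl(\frac m6+\frac{3c^2}2+\frac{5c}2+\frac56\bigr)$ and
\[
d\ge 2^{m-1}-2^{2m/3+c-1}-2^{m/3+2c-1}\ge n/2-2^{c-1}n^{2/3}-2^{2c-1}n^{1/3}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:cyclic} with $w=2$ and $w=3$ respectively, $\ell=m/w-c$ and $W=\{2,\dots,w\}$. The dimensions are $\frac m2(2c+1)$ and $\frac m2(\frac m3+2c+1)+\frac m3\binom{3c+2}2$, which equal the stated values. The estimates in terms of $n$ follow from $2^{m-1}\ge n/2$ and $2^{-\ell}\le2^cn^{-1/w}$.
\end{proof}

\begin{remark}\label{rem:bch}
Adding $1$ to $W$ raises either dimension by $m$ and leaves the distance bound unchanged. Deeper tools give larger codes for large $c$. By the Carlitz--Uchiyama bound, the dual of the primitive $u$-error-correcting BCH code has dimension $um$ and distance at least $2^{m-1}-(u-1)2^{m/2}$, provided $2u-2<2^{m/2}$ \cite[Ch.~9]{MS}.
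\end{remark}

\section{Main Results - Upper Bound}\label{sec:upper}
\subsection{An Explicit Test Polynomial}
Fix integers $0\le r\le n$, and put
\[
\tau=\tau_{r+1},\qquad \nu=\sqrt{n-r+1},\qquad \lambda=\tau\nu.
\]
Define
\begin{equation}\label{eq:F}
a_k=\frac{|h_k(\tau)|}{\nu^{k}}\quad(-1\le k\le r+1),\qquad F(z)=\sum_{|S|\le r}a_{|S|}\,z_S.
\end{equation}
Then $F\succeq0$, $a_0=1$ and $a_{r+1}=0$.

\begin{proposition}\label{prop:test}
The polynomial $F$ in \eqref{eq:F} satisfies $LF\succeq\lambda F$.
\end{proposition}
\begin{proof}
If $|S|>r$, the coefficient of $z_S$ is nonnegative in $LF$ and zero in $\lambda F$. If $|S|=k\le r$, then, since $a_{r+1}=0$, the coefficient of $z_S$ in $LF$ is
\[
k\,a_{k-1}+(n-k)\,a_{k+1}\ \ge\ k\,a_{k-1}+\nu^2a_{k+1}
\ =\ \frac{k\,|h_{k-1}(\tau)|+|h_{k+1}(\tau)|}{\nu^{k-1}}\ \ge\ \lambda a_k.
\]
The first inequality holds because $n-k\ge\nu^2$ for $k<r$, while $a_{k+1}=0$ for $k=r$. The second is the triangle inequality applied to \eqref{eq:hermite} at $t=\tau$.
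\end{proof}

Taking absolute values in a linear relation is a familiar device from the theory of nonnegative matrices \cite{Wie}. Here it spares us from determining the signs of the $h_k(\tau)$. The number $\lambda$ is also what one gets on replacing $n-k$ by $n-r+1$ in Levenshtein's variational formula for the extreme Krawtchouk zero \cite{Lev95}; see also \cite[Remark~3]{BN}.

\subsection{Bounds for $d\ge n/2-\Theta(\sqrt n)$}
\begin{theorem}\label{thm:main}
Let $0\le r\le n$ be integers and let $d>0$. If $n-2d<\tau_{r+1}\sqrt{n-r+1}$, then
\[
A(n,d)\le\frac{2d}{\tau_{r+1}\sqrt{n-r+1}-(n-2d)}\,\Vol(r,n).
\]
\end{theorem}
\begin{proof}
Let $C$ have $M\ge1$ words at pairwise distance at least $d$. Let $N=\sum_{|S|\le r}a_{|S|}^2\ge1$ be the constant term of $F^2$. Since $F\succeq0$ and $\lambda>j$, Proposition~\ref{prop:test} gives
\[
(L-j)F^2\ \succeq\ (\lambda-j)F^2\ \succeq\ (\lambda-j)N.
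\]
Evaluate at $xy$ and sum over $x,y\in C$, using Lemma~\ref{lem:delsarte}. On the left, a pair with $x\ne y$ contributes at most $0$, because $L(xy)\le j$. A pair with $x=y$ contributes $2d\,F(\one)^2$. Hence $2d\,M F(\one)^2\ge(\lambda-j)NM^2$, that is,
\begin{equation}\label{eq:ratio}
M\le\frac{2d}{\lambda-j}\cdot\frac{F(\one)^2}{N}.
\end{equation}
Finally, $F(\one)^2=\bigl(\sum_{|S|\le r}a_{|S|}\bigr)^2\le N\Vol(r,n)$ by the Cauchy--Schwarz inequality.
\end{proof}

The theorem of Pang, Mahdavifar and Pradhan follows by substitution.

\begin{corollary}[{\cite[Sec.~IV-C]{PMP}}]\label{cor:main}
Fix an integer $r\ge0$ and a real $s>0$. If $n$ is sufficiently large and $n-2d\le(\tau_{r+1}-s)\sqrt n$, then
\[
A(n,d)\le\frac{\sqrt n}{s+o(1)}\Vol(r,n)=O(n^{r+1/2}),
\]
where the $o(1)$ term does not depend on $d$.
\end{corollary}
\begin{proof}
Since $A(n,d)$ is nonincreasing in $d$, we may take $j=(\tau-s)\sqrt n$. Then $2d=(1+o(1))n$ and $\lambda-j=(s+o(1))\sqrt n$. Both are positive for large $n$, and Theorem~\ref{thm:main} applies.
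\end{proof}

This completes the proof of \eqref{eq:target}. The next two remarks record further consequences.

\begin{remark}[The eigenvalue of a Hamming ball]
Identify the vertices of the Hamming cube with the sets $S$, and let $\mathsf A$ be its adjacency matrix. If $f$ is the coefficient vector of $F$, then $\mathsf Af$ is that of $LF$. The vector $f$ is nonzero, nonnegative and supported on the ball $B_r=\{S:|S|\le r\}$. Proposition~\ref{prop:test} therefore gives $\langle\mathsf Af,f\rangle\ge\lambda\langle f,f\rangle$. So the largest eigenvalue of the subgraph induced by $B_r$ satisfies
\[
\lambda_{B_r}\ge\tau_{r+1}\sqrt{n-r+1}\qquad(0\le r\le n).
\]
For fixed $r$ this contains the estimate $\lambda_{B_r}\ge(\tau_{r+1}+o(1))\sqrt n$ of \cite[Sec.~IV-C]{PMP}.
\end{remark}

\begin{remark}[The leading constant]
One can evaluate the last factor of \eqref{eq:ratio} instead of bounding it. Put $D_k=h_{k+1}^2-h_kh_{k+2}$. By \eqref{eq:hermite}, $D_0=1$ and
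\[
D_k=(k+1)h_k^2-k\,h_{k-1}h_{k+1}=h_k^2+kD_{k-1},
\]
so $D_r/r!=\sum_{k=0}^rh_k^2/k!$. At $t=\tau$ this reads
\[
\sum_{k=0}^r\frac{h_k(\tau)^2}{k!}=\frac{(r+1)\,h_r(\tau)^2}{r!},
\]
and in particular $h_r(\tau)\neq0$. For fixed $r$ and $n\to\infty$, the left side is the limit of $N$, while $F(\one)=(1+o(1))\,|h_r(\tau)|\,n^{r/2}/r!$. Under the hypotheses of Corollary~\ref{cor:main}, inequality \eqref{eq:ratio} thus gives
\[
A(n,d)\le(1+o(1))\,\frac{n^{r+1/2}}{s\,(r+1)!},
\]
which is smaller than \eqref{eq:target} by a factor of $r+1$.
\end{remark}

\subsection{Numerical Examples}
For fixed $\rho<\tau_{r+1}/2$, Corollary~\ref{cor:main} gives $A(n,n/2-\rho\sqrt n)=O(n^{r+1/2})$. The first cases are as follows.
\[
\begin{array}{c|c|c|c|c}
r&h_{r+1}(t)&\tau_{r+1}&\tau_{r+1}/2&\text{bound}\\ \hline
1&t^2-1&1&0.5&O(n^{1.5})\\
2&t^3-3t&\sqrt3&0.866\ldots&O(n^{2.5})\\
3&t^4-6t^2+3&\sqrt{3+\sqrt6}&1.167\ldots&O(n^{3.5})\\
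4&t^5-10t^3+15t&\sqrt{5+\sqrt{10}}&1.428\ldots&O(n^{4.5})
\end{array}
\]
The case $\rho=1$ receives a separate proof in \cite[Sec.~IV-B]{PMP}. Here it is the instance $r=3$ of Theorem~\ref{thm:main}: for every $n\ge8$,
\[
A\bigl(n,n/2-\sqrt n\bigr)\le\frac{n-2\sqrt n}{\sqrt{(3+\sqrt6)(n-2)}-2\sqrt n}\,\Vol(3,n).
\]

\section{Conclusion}\label{sec:conclusion}
Delsarte's double count needs only a nonzero polynomial $F\succeq0$ with $LF\succeq\lambda F$. Because this condition is an inequality, we may lower the varying factor $n-k$ to a constant and replace each coefficient by its absolute value. The Hermite recurrence then supplies $F$ at finite length, and \eqref{eq:target} follows without any spectral analysis.

The argument does not narrow the gap between the known exponents. Since $\tau_k\sim2\sqrt k$ \cite{Sze}, the upper bound on $A(n,n/2-\rho\sqrt n)$ has exponent about $\rho^2$ for large fixed $\rho$. For integer $\rho$ and large $n=2^m-1$, the dual BCH codes of Remark~\ref{rem:bch} have exponent $\rho+1$. It would be interesting to know the true rate of growth in $\rho$.

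\begin{thebibliography}{99}
\bibitem{MS} F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Del} P.~Delsarte, ``An algebraic approach to the association schemes of coding theory,'' \emph{Philips Res. Rep. Suppl.}, vol.~10, 1973.

\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, ``New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, no.~2, pp.~157--166, 1977.

\bibitem{Lev95} V.~I. Levenshtein, ``Krawtchouk polynomials and universal bounds for codes and designs in Hamming spaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~5, pp.~1303--1321, 1995.

\bibitem{Lev98} V.~I. Levenshtein, ``Universal bounds for codes and designs,'' in \emph{Handbook of Coding Theory}, vol.~1. Elsevier, 1998, pp.~499--648.

\bibitem{AG} O.~Alrabiah and V.~Guruswami, ``Binary code rate bounds via classical--quantum channels,'' arXiv:2608.09347, 2026.

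\bibitem{Barg} A.~Barg, ``Comments on the recent improvements of the MRRW bounds,'' arXiv:2609.01860, 2026.

\bibitem{PMP} J.~C.-J. Pang, H.~Mahdavifar, and S.~S. Pradhan, ``New bounds on the size of binary codes with large minimum distance,'' arXiv:2202.03472, 2022.

\bibitem{NS09} M.~Navon and A.~Samorodnitsky, ``Linear programming bounds for codes via a covering argument,'' \emph{Discrete Comput. Geom.}, vol.~41, no.~2, pp.~199--207, 2009.

\bibitem{FT} J.~Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and error-correcting codes,'' \emph{SIAM J. Discrete Math.}, vol.~19, no.~3, pp.~700--718, 2005.

\bibitem{NS05} M.~Navon and A.~Samorodnitsky, ``On Delsarte's linear programming bounds for binary codes,'' in \emph{Proc. 46th IEEE Symp. Foundations of Computer Science}, 2005, pp.~327--336.

\bibitem{BN} A.~Barg and D.~Nogin, ``Spectral approach to linear programming bounds on codes,'' \emph{Probl. Inf. Transm.}, vol.~42, no.~2, pp.~77--89, 2006; arXiv:cs/0512025.

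\bibitem{Sam} A.~Samorodnitsky, ``One more proof of the first linear programming bound for binary codes and two conjectures,'' arXiv:2104.14587, 2021.

\bibitem{LL} N.~Linial and E.~Loyfer, ``An elementary proof of the first LP bound on the rate of binary codes,'' arXiv:2303.16619, 2023.

\bibitem{BLL} B.~Bollob\'as, J.~Lee, and S.~Letzter, ``Eigenvalues of subgraphs of the cube,'' arXiv:1605.06360, 2016.

\bibitem{ADGP} I.~Area, D.~K. Dimitrov, E.~Godoy, and V.~Paschoa, ``Bounds for the zeros of symmetric Kravchuk polynomials,'' \emph{Numer. Algorithms}, vol.~69, no.~3, pp.~611--624, 2015.

\bibitem{Sze} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th~ed. American Mathematical Society, 1975.

\bibitem{MaSo} H.~F. Mattson and G.~Solomon, ``A new treatment of Bose--Chaudhuri codes,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~9, no.~4, pp.~654--669, 1961.

\bibitem{Mann} H.~B. Mann, ``On the number of information symbols in Bose--Chaudhuri codes,'' \emph{Inform. Control}, vol.~5, no.~2, pp.~153--162, 1962.

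\bibitem{Wie} H.~Wielandt, ``Unzerlegbare, nicht negative Matrizen,'' \emph{Math. Z.}, vol.~52, pp.~642--648, 1950.
\end{thebibliography}

\end{document}
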